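\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem*{Remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sIn}{^{\mathrm{in}}}
\newcommand{\sWall}{^{\mathrm{wall}}}
\newcommand{\sOut}{^{\mathrm{out}}}
\newcommand{\sSub}{^{\mathrm{sub}}}
\newcommand{\sDes}{^{\mathrm{des}}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Shape Sensitivity Analysis at Arbitrary P\'eclet Number]{Shape Sensitivity Analysis for a Microchannel Cooling System at Arbitrary P\'eclet Number}
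\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a shape optimization problem for a cooler governed by a Stokes system and a convection-diffusion equation. Blauth, Leith\"auser, and Pinnau proved that its cost functional is shape differentiable if the inflow is sufficiently small. We remove this restriction and obtain Fr\'echet derivatives of every order allowed by the data, with respect to Lipschitz deformations. Our main result is quantitative. In dimension $d=2,3$, the $k$-th shape derivative is $O(\Pe^{kd})$, where $\Pe$ is the P\'eclet number, and for analytic data the radius of analyticity is at least of order $\Pe^{-d}$. Backflow through the outlet is allowed. These polynomial bounds hold even though the adjoint state can be exponentially large in $\Pe$, as we show with an explicit Stokes flow.

\medskip
\noindent\textsc{Keywords.} Shape Optimization, Shape Hessian, Noncoercive Convection-Diffusion Equations, Backflow, Microchannels

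\medskip
\noindent\textsc{AMS subject classifications.} 49Q12, 49Q10, 35J25, 35Q35
\end{abstract}

\maketitle

\section{Introduction}

A microchannel cooler removes heat by pumping a liquid through narrow passages. Viscosity dominates the flow in such passages, but the heat is meant to be carried away by convection. A sensitivity analysis for such a device should therefore cover large P\'eclet numbers, and it should say how the sensitivities grow with this number.

Blauth, Leith\"auser, and Pinnau introduced a shape optimization problem for such a cooler in \cite{hierarchy} and analyzed it in \cite{blp}. Using the averaged adjoint method of Sturm \cite{sturm}, they proved that the cost functional has a shape derivative along smooth vector fields and computed it \cite[Theorem~5.7]{blp}. Their proof needs the temperature equation to be coercive. Coercivity can fail when fluid re-enters through the outlet, so they assume that the inflow is sufficiently small \cite[Assumption~4.1]{blp}. They point out that this may be physically restrictive, and that excluding backflow on all admissible domains would be mathematically restrictive. They also propose the shape Hessian as a topic for further work.

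Several related results are available. Noncoercive convection-diffusion equations with mixed or Neumann conditions were solved by Droniou \cite{droniou} and by Droniou and V\'azquez \cite{dv}. Smooth and holomorphic dependence of viscous flows on the domain was established in \cite{bello,csz}, and shape derivatives for a Boussinesq system are studied in \cite{ceretani}. For acoustic scattering, Hiptmair, Schwab, and Spence \cite{hss} obtain a frequency-explicit domain of shape holomorphy, in a regime where the inverse operator is polynomially bounded. We are not aware of P\'eclet-explicit bounds for shape derivatives in the presence of backflow.

In this paper we first extend the theorem of \cite{blp} to every inflow, to Lipschitz deformations, and to derivatives of higher order. This step combines the known noncoercive theory with a standard differentiation argument. Its constants involve the inverse of the temperature operator, and we show that this inverse can grow exponentially in the P\'eclet number $\Pe$ within the model of \cite{blp}. Our main objective is to prove that the shape derivatives of the cost functional $\cJ$ do not inherit this growth. For $d=2,3$ and a mild thickness condition on the inlet and the wall, we obtain
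\[
 \|D^k\cJ\|\le C_k\,\Pe^{kd},\qquad\text{and, for analytic data,}\qquad \|D^k\cJ\|\le k!\,(C\,\Pe^{d})^k .
\]

The guiding analogy is the entrywise perturbation theory of Markov chains and M-matrices \cite{ocinneide,axy}, where errors are controlled by the number of states and not by a condition number. We prove an estimate of this type for elliptic operators with rough coefficients. The role of the states is played by $O(\Pe^d)$ balls on which the convection is weak, and we bound a weighted flux through each of them by the total strength of the sources. The proof uses three established devices: multiplication by a positive adjoint solution (see Le Bris, Legoll, and Madiot \cite{llm}), Moser's logarithmic test function \cite{moser}, and truncations as in Boccardo and Gallou\"et \cite{bg}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:calculus} collects the required shape calculus. Section~\ref{sec:state} treats the state system and contains the example and the stability estimate. The theorems on shape differentiability are stated and proved in Section~\ref{sec:diff}.

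\section{Problem Formulation}\label{sec:problem}

We fix the notation and then recall the model and the cost functional of \cite{blp}.

\subsection{Basic Notations}
Let $2\le d\le4$ and let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain with outer normal $n$. Its boundary $\Gamma$ is the disjoint union of Borel sets $\Gamma\sIn$, $\Gamma\sWall$, $\Gamma\sOut$ of positive surface measure. The outlet $\Gamma\sOut$ is understood to have nonempty relative interior, which yields the inf-sup condition for the Stokes system. We fix an open set $\Omega\sSub\subset\Omega$ and put
\begin{gather*}
 V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma\sIn\cup\Gamma\sWall\},\qquad
 W=\{w\in H^1(\Omega): w=0\text{ on }\Gamma\sIn\},\\
 \cU=V\times L^2(\Omega)\times W .
\end{gather*}
Note that $H^1(\Omega)\hookrightarrow L^4(\Omega)$. Open balls in $\R^d$ are denoted by $\ball(x,R)$, the symbol $|\cdot|$ also stands for volume or surface measure, and $t^+=\max(t,0)$. When coefficients are complex, the spaces are complexified and all products are extended bilinearly. The value of the constant $C$ may change from line to line.

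\subsection{Mathematical Model}
Velocity $u$, pressure $p$, and temperature $T$ of the coolant satisfy
\begin{equation}\label{eq:strong}
\left\{\quad
\begin{aligned}
 -\mu\Delta u+\nabla p=0,\quad \Div u=0,\quad -\kappa\Delta T+\rho C_p\,u\cdot\nabla T&=0 &&\text{in }\Omega,\\
 u=u\sIn,\quad T&=T\sIn &&\text{on }\Gamma\sIn,\\
 u=0,\quad \kappa\,\partial_nT+\alpha(T-T\sWall)&=0 &&\text{on }\Gamma\sWall,\\
 \mu\,\partial_nu-pn=0,\quad \partial_nT&=0 &&\text{on }\Gamma\sOut,
\end{aligned}\right.
\end{equation}
in the weak sense specified in Section~\ref{sec:abstract}. Here $\mu,\kappa,\rho,C_p,\alpha$ are positive constants, $T\sIn\in H^1(\Omega)$, and $u\sIn\in H^1(\Omega)^d$ vanishes on $\Gamma\sWall$. No further condition is imposed on $u\sIn$. We measure its size by the P\'eclet number
\[
 \Pe:=1+\rho C_p\kappa^{-1}\|u\sIn\|_{H^1(\Omega)}.
\]

\subsection{The Optimization Problem}
Given $\lambda_1,\lambda_2,\lambda_3\ge0$, a number $Q\sDes$, and a field $u\sDes$, the reduced cost functional is
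\[
 \hat J(\Omega)=\lambda_1(Q-Q\sDes)^2+\lambda_2\int_{\Omega\sSub}|u-u\sDes|^2\dx+\lambda_3|\Gamma|,
 \qquad Q=\int_{\Gamma\sWall}\alpha(T\sWall-T)\ds ,
\]
where $(u,p,T)$ solves \eqref{eq:strong}. As in \cite{blp}, a deformation of $\Omega$ transports the boundary parts, the set $\Omega\sSub$, and the liftings $u\sIn$, $T\sIn$, whereas $T\sWall$ and $u\sDes$ are fixed functions on $\R^d$. The admissible deformations in \cite{blp} leave inlet and outlet fixed. Our results hold with or without this constraint.

\section{Shape Calculus}\label{sec:calculus}

We work with perturbations of the identity (see \cite[Chapter~5]{hp}). Let $\Theta=W^{1,\infty}(\R^d;\R^d)$ with norm $\|\theta\|=\|\theta\|_\infty+\operatorname{Lip}(\theta)$. For $\|\theta\|<1$ the map $\Phi_\theta=\mathrm{id}+\theta$ is bi-Lipschitz. Sobolev functions and their traces are carried to $\Phi_\theta(\Omega)$ by composition, and we set
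\[
 \cJ(\theta):=\hat J(\Phi_\theta(\Omega)).
\]
The $k$-th shape derivative is the Fr\'echet derivative $D^k\cJ$. The flow of $\cV\in C_0^\infty(\R^d;\R^d)$ equals $\mathrm{id}+t\cV+o(t)$, with the remainder measured in $\Theta$. Hence, if $D\cJ(0)$ exists, so does the Eulerian derivative used in \cite{blp}, and
\begin{equation}\label{eq:euler}
 d\hat J(\Omega)[\cV]=D\cJ(0)[\cV].
\end{equation}

Let $D_\Gamma\theta$ be the tangential Jacobian of the Lipschitz map $\theta|_\Gamma$, let $\Div_\Gamma\theta=\tr D_\Gamma\theta$, and let $\tau_1,\dots,\tau_{d-1}$ be an orthonormal tangent frame, defined a.e.\ on $\Gamma$. The change of variables and the area formula produce the coefficients
\begin{gather*}
 \xi(\theta)=\det D\Phi_\theta,\qquad A(\theta)=\xi(\theta)D\Phi_\theta^{-1}D\Phi_\theta^{-\top},\qquad B(\theta)=\xi(\theta)D\Phi_\theta^{-\top},\\
 \omega(\theta)=\Big(\det\big[(\tau_i+D_\Gamma\theta\,\tau_i)\cdot(\tau_j+D_\Gamma\theta\,\tau_j)\big]_{i,j}\Big)^{1/2}.
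\end{gather*}

\begin{Lemma}\label{lem:coeff}
The maps $\xi,A,B,\omega$ extend holomorphically, with values in $L^\infty$, to a complex neighborhood of $\theta=0$. With $G=D\cV$, their derivatives along $\theta=t\cV$ at $t=0$ are
\begin{align*}
 \xi'&=\Div\cV, & \xi''&=(\xi')^2-\tr(G^2),\\
 A'&=\xi'I-G-G^\top, & A''&=\xi''I-2\xi'(G+G^\top)+2\big(G^2+GG^\top+(G^\top)^2\big),\\
 B'&=\xi'I-G^\top, & B''&=\xi''I-2\xi'G^\top+2(G^\top)^2,\\
 \omega'&=\Div_\Gamma\cV, & \omega''&=(\omega')^2-\tr\big((D_\Gamma\cV)^2\big)+|(D_\Gamma\cV)^\top n|^2 .
\end{align*}
\end{Lemma}
\begin{proof}
Each map is a convergent power series in $D\theta$ or $D_\Gamma\theta$. The formulas follow by expanding the determinant and $(I+tG)^{-1}$. For $\omega$, write the Gram matrix as $(I+tM)^\top(I+tM)+t^2\zeta\zeta^\top$, where $M_{ij}=\tau_i\cdot D_\Gamma\cV\,\tau_j$ and $\zeta_j=n\cdot D_\Gamma\cV\,\tau_j$.
\end{proof}

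\begin{Lemma}\label{lem:comp}
On the real ball $\|\theta\|<1/2$, the map $\theta\mapsto f\circ\Phi_\theta$ is of class $C^k$, with bounded derivatives $(D^jf\circ\Phi_\theta)[\cV_1,\dots,\cV_j]$, $0\le j\le k$, in each of the following cases:
\begin{enumerate}
\item $f\in C^k(\R^d)$, with values in $C(\overline\Omega)$;
\item $f\in H^k_{\mathrm{loc}}(\R^d)$, with values in $L^2(\Omega)$;
\item $f\in H^{k+1}_{\mathrm{loc}}(\R^d)$, with values in $L^2(\Gamma)$.
\end{enumerate}
If $f$ is real analytic, the map in (1) has a bounded holomorphic extension to all complex $\theta$ within some fixed distance of this ball.
\end{Lemma}
\begin{proof}
Only the values of $f$ on a fixed compact set matter. Case (1) follows from Taylor's formula and uniform continuity. A change of variables and the trace theorem give $\|g\circ\Phi_\theta\|_{L^2(\Omega)}\le C\|g\|_{L^2(\R^d)}$ and $\|g\circ\Phi_\theta\|_{L^2(\Gamma)}\le C\|g\|_{H^1(\R^d)}$, uniformly in $\theta$. If $f$ is approximated by smooth functions in (2) or (3), the maps and their derivatives up to order $k$ therefore converge uniformly. For the last claim, extend $f$ holomorphically to a neighborhood of the compact set in $\mathbb{C}^d$.
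\end{proof}

\section{Analysis of the State System}\label{sec:state}

We first show that the transformed state system is uniquely solvable for every inflow and that it can be exponentially ill-conditioned. We then construct norms in which it is uniformly well-conditioned.

\subsection{Reformulation as an Abstract Problem}\label{sec:abstract}
For $U=(u,p,T)$ and $Z=(v,q,S)$ let
\begin{align*}
 e(\theta,U,Z)={}&\int_\Omega\mu\,(Du\,A(\theta)):Dv-(p\,Dv+q\,Du):B(\theta)\dx\\
 &+\int_\Omega\kappa A(\theta)\nabla T\cdot\nabla S+\rho C_p\,u\cdot(B(\theta)\nabla T)\,S\dx
 +\int_{\Gamma\sWall}\alpha\,\omega(\theta)(T-T\sWall\circ\Phi_\theta)S\ds .
\end{align*}
The weak form of \eqref{eq:strong} on $\Phi_\theta(\Omega)$, pulled back to $\Omega$, reads
\begin{equation}\label{eq:state}
 \text{find }U^\theta=(u^\theta,p^\theta,T^\theta)\in(u\sIn,0,T\sIn)+\cU\text{ with }e(\theta,U^\theta,Z)=0\text{ for all }Z\in\cU .
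\end{equation}

\begin{Lemma}\label{lem:stokes}
There is $\delta\in(0,1/6)$, depending only on $\Omega$ and the partition of $\Gamma$, such that the following holds on the complex ball $\|\theta\|<3\delta$. The coefficients of Lemma~\ref{lem:coeff} are holomorphic and differ from their values at $0$ by at most $1/2$. The Stokes part of \eqref{eq:state} has a unique solution, which is holomorphic in $\theta$ and satisfies $\|u^\theta\|_{H^1}+\|p^\theta\|_{L^2}\le C\|u\sIn\|_{H^1}$.
\end{Lemma}
\begin{proof}
After rescaling the pressure we may take $\mu=1$. The divergence maps $H_0^1(\Omega)^d$ onto the $L^2$ functions of mean zero \cite[Chapter~I]{gr}, and $V$ contains a field with nonzero flux through $\Gamma\sOut$. Thus $\Div V=L^2(\Omega)$. By the Poincar\'e inequality and the Babu\v{s}ka--Brezzi theorem, the Stokes operator at $\theta=0$ is an isomorphism from $V\times L^2(\Omega)$ onto its dual. Lemma~\ref{lem:coeff} and a Neumann series give the claim.
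\end{proof}

The temperature part of \eqref{eq:state} is governed by the forms
\[
 c_0(w,\varphi)=\int_\Omega a\nabla w\cdot\nabla\varphi+(b\cdot\nabla w)\varphi\dx,\qquad
 c(w,\varphi)=c_0(w,\varphi)+\int_{\Gamma\sWall}\gamma w\varphi\ds
\]
with
\begin{equation}\label{eq:abg}
 a=\kappa A(\theta),\qquad b=\rho C_pB(\theta)^\top u^\theta,\qquad\gamma=\alpha\,\omega(\theta).
\end{equation}
For fixed $\nu>0$, we call a real measurable triple $(a,b,\gamma)$ \emph{admissible} if $a\zeta\cdot\zeta\ge\nu|\zeta|^2$ for all $\zeta\in\R^d$, $|a|\le1/\nu$, $b\in L^4(\Omega)^d$, and $\nu\le\gamma\le1/\nu$. For real $\|\theta\|<3\delta$, the triple \eqref{eq:abg} is admissible with $\nu=\nu(\kappa,\alpha)$.

\subsection{Well-Posedness of the Abstract Problem}
The next lemma is essentially known \cite{droniou,dv}. We include the proof, which follows \cite[Theorem~8.1]{gt}.

\begin{Lemma}\label{lem:wp}
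Let $(a,b,\gamma)$ be admissible, $0\le\hat k\in L^\infty(\Omega)$, and $0\le\hat\gamma\in L^\infty(\Gamma)$ with $\hat\gamma\ne0$. Put $\hat c(w,\varphi)=c_0(w,\varphi)+\int_\Omega\hat kw\varphi\dx+\int_\Gamma\hat\gamma w\varphi\ds$, and let $H=W$ or $H=H^1(\Omega)$.
\begin{enumerate}
\item If $w\in H^1(\Omega)$ and $\hat c(w,(w-\tau)^+)\le0$ for all $\tau>0$, then $w\le0$.
\item The map $w\mapsto\hat c(w,\cdot)$ from $H$ to $H^*$ is Fredholm of index zero. This remains true for complex coefficients in the same Lebesgue spaces, provided that $a$ is changed by at most $\nu/2$.
\item The maps $w\mapsto\hat c(w,\cdot)$ and $w\mapsto\hat c(\cdot,w)$ are isomorphisms from $H$ to $H^*$. Their inverses preserve nonnegativity.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Suppose $\tau_0=\operatorname{ess\,sup}w\in(0,\infty]$. For $0<\tau<\tau_0$, put $\varphi=(w-\tau)^+\ne0$ and $E_\tau=\{w>\tau,\ \nabla w\ne0\}$. The Poincar\'e and Sobolev inequalities give
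\[
 \|\varphi\|_{H^1}^2\le C\Big(\int_\Omega a\nabla\varphi\cdot\nabla\varphi\dx+\int_\Gamma\hat\gamma\varphi^2\ds\Big)\le C\|b\|_{L^4(E_\tau)}\|\varphi\|_{H^1}^2 .
\]
Since $\nabla w=0$ a.e.\ on each level set, $|E_\tau|\to0$ as $\tau\nearrow\tau_0$. This is a contradiction.

(2) The form $\int_\Omega a\nabla w\cdot\nabla\varphi+w\varphi\dx$ is invertible by the Lax--Milgram lemma. The zero order and boundary terms are compact. The convection term is compact for bounded $b$, and hence for $b\in L^4$ by approximation in operator norm.

(3) Applying (1) to $\pm w$ gives injectivity. By (2), the first map and its transpose are isomorphisms. The first inverse preserves nonnegativity by (1), and the second does so by duality.
\end{proof}

\subsection{Exponential Ill-Conditioning}
The following example realizes the familiar trapping of a diffusion by a strong drift \cite{fw} within the model \eqref{eq:strong}. Let $d=2$, let all physical constants equal $1$, write points as $(x,y)$, and put $z=x^2-2y^2+2$. Consider the Lipschitz domain
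\[
 \Omega=\{0<y<2,\ 0<z<4\},\qquad\Gamma\sWall=\Gamma\cap\{y=0\},\qquad\Gamma\sIn=\Gamma\cap\{y=2\},
\]
whose outlet consists of the remaining three hyperbolic arcs. For $P\ge1$ let
\[
 u=Pu_1,\qquad u_1=(2xy,-y^2),\qquad p=-2Py .
\]
This pair solves the Stokes equations, $u$ vanishes on the wall, and $u\cdot n<0$ on the inlet. Moreover,
\[
 (Du-pI)\nabla z=P\begin{pmatrix}4y&2x\\0&0\end{pmatrix}\begin{pmatrix}2x\\-4y\end{pmatrix}=0 ,
\]
so the do-nothing condition holds on the outlet. Thus $u$ is the flow for $u\sIn=Pu_1$, and $\Pe$ is comparable to $P$. The arc $z=0$ carries backflow.

\begin{Proposition}\label{prop:exp}
In this example, let $S\in W$ solve $c(\varphi,S)=\int_{\Gamma\sWall}\varphi\ds$ for all $\varphi\in W$. There is $C>0$ such that $\|S\|_{L^1(\Omega)}\ge C^{-1}e^{P/C}$ for all $P\ge1$.
\end{Proposition}
\begin{proof}
Let $0\le w\in W$ solve $c(w,\varphi)=\int_\Omega\varphi$ for all $\varphi\in W$. Then $\int_\Omega S=c(w,S)=\int_{\Gamma\sWall}w$. We bound $w$ from below by two barriers for $L=-\Delta+Pu_1\cdot\nabla$.

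Put $\psi=x^2y+z^2$ and $O=\Omega\cap\{\psi<1\}$. In $O$ we have $z<1$ and $1/\sqrt2<y<\sqrt2$. Hence $\overline O$ meets $\Gamma$ only in the arc $z=0$, where $\partial_n\psi=0$. For some $\varepsilon>0$,
\[
 u_1\cdot\nabla\psi=3x^2y^2+8zy(x^2+y^2)\ge x^2+z\ge\varepsilon(\psi+|\nabla\psi|^2)\quad\text{in }O .
\]
Consequently $Le^{\varepsilon P\psi}\ge\varepsilon Pe^{\varepsilon P\psi}(\varepsilon P\psi-C)\ge-C_1P$ in $O$. The function $w_0=(e^{\varepsilon P}-e^{\varepsilon P\psi})/(C_1P)$ thus satisfies $Lw_0\le1$ in $O$ and $w_0\le0$ in $\Omega\setminus O$. Integration by parts and Lemma~\ref{lem:wp}(1), applied to $w_0-w$, give $w\ge w_0$.

On the upper side of the rectangle $O'=(-\pi/8,\pi/8)\times(0,1)\subset\Omega$ we have $\psi=x^2+x^4<1/2$, and so $w\ge K:=(e^{\varepsilon P}-e^{\varepsilon P/2})/(C_1P)$. The harmonic function $w_1=Ke^{4(y-1)}\cos4x$ satisfies $Lw_1\le0$ in $O'$, $\partial_nw_1+w_1\le0$ on the lower side, and $w_1\le w$ on the other three sides. Lemma~\ref{lem:wp}(1), applied to $(w_1-w)^+$ extended by zero outside $O'$, shows that $w\ge w_1$ in $O'$. Therefore $\int_{\Gamma\sWall}w\ge Ke^{-4}/2$.
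\end{proof}

Up to the factor $2\lambda_1(Q-Q\sDes)$, the function $S$ is the adjoint temperature that appears in the shape derivative, see \eqref{eq:adjoint}. Polynomial bounds therefore cannot come from estimating state and adjoint state separately in $H^1(\Omega)$.

\subsection{A Covering Adapted to the Drift}
For the rest of this section let $d\in\{2,3\}$, and suppose the following.

\begin{Assumption}\label{ass:thick}
There is $c_\Gamma>0$ such that $|\Gamma'\cap\ball(x,R)|\ge c_\Gamma R^{d-1}$ for $\Gamma'\in\{\Gamma\sIn,\Gamma\sWall\}$, all $x\in\Gamma'$, and all $0<R\le1$.
\end{Assumption}

This holds, for instance, if inlet and wall are finite unions of Lipschitz patches. We fix an admissible triple $(a,b,\gamma)$ and a function $\beta\in L^4(\Omega)$ with $|b|\le\beta$, extended by zero. Until the end of the section, $C$ depends only on $\Omega$, the partition of $\Gamma$, and $\nu$.

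Since $\Omega$ is Lipschitz, there are $\sigma\ge1$ and $\eta_0\in(0,1]$ with the following property. For $x\in\overline\Omega$ and $R\le\eta_0$, the set $\Omega\cap\ball(x,R)$ has volume at least $R^d/C$ and lies in an open subset of $\Omega\cap\ball(x,\sigma R)$ that is uniformly bi-Lipschitz equivalent to a cube of side $R$. Let $\eta\in(0,\eta_0]$ be a small parameter. It will be fixed in Lemma~\ref{lem:flux}, and until then $C$ is independent of it. Define
\[
 R(x)=\max\big\{R\in(0,\eta]: R^{1-d/4}\|\beta\|_{L^4(\ball(x,R))}\le\eta\big\},\qquad r(x)=\frac{R(x)}{20\sigma^2}.
\]
The function $R$ is bounded away from zero. It is $1$-Lipschitz because $\ball(x',R-|x-x'|)\subset\ball(x,R)$. By Vitali's lemma there are $x_1,\dots,x_N\in\overline\Omega$ such that, with $r_i=r(x_i)$, the balls $\ball(x_i,r_i)$ cover $\overline\Omega$ and the balls $\ball(x_i,r_i/5)$ are disjoint. Put
\begin{gather*}
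 \Omega_i=\Omega\cap\ball(x_i,r_i),\qquad D_i=\Omega\cap\ball(x_i,3r_i),\qquad\Sigma_i=\Gamma\cap\ball(x_i,3r_i),\\
 \chi_i(x)=\min\{1,(2-|x-x_i|/r_i)^+\}.
\end{gather*}
Write $j\sim i$ if $\ball(x_j,r_j)$ meets $\ball(x_i,3\sigma r_i)$. The Lipschitz bound for $r$ then gives $r_i/2\le r_j\le2r_i$. By disjointness, each index occurs in at most $C$ such pairs. In particular, the sets $\Sigma_i$ have bounded overlap.

We call $i$ an \emph{inlet index} if $\ball(x_i,2r_i)$ meets $\Gamma\sIn$. In that case $|\Gamma\sIn\cap\Sigma_i|\ge c_\Gamma r_i^{d-1}$, and otherwise $\chi_i=0$ on $\Gamma\sIn$. \emph{Wall indices} are defined in the same way. Set $h_i=r_i$ for wall indices and $h_i=0$ otherwise. We use the scaled local quantities
\[
 [w]_i=r_i^{1-d/2}\|\nabla w\|_{L^2(\Omega_i)},\qquad|w|_i=r_i^{-d/2}\|w\|_{L^2(\Omega_i)},\qquad\|w\|_i=[w]_i+|w|_i .
\]
A star denotes summation over neighbors, as in $[w]_i^*=\sum_{j\sim i}[w]_j$. The Poincar\'e, Sobolev, and trace inequalities on a cube give
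\begin{equation}\label{eq:poincare}
 r_i^{-d/4}\|w-\bar w\|_{L^4(D_i)}+r_i^{(1-d)/2}\|w-\bar w\|_{L^2(\Sigma_i)}\le C[w]_i^*\qquad\text{for }w\in H^1(\Omega).
\end{equation}
Here $\bar w$ may be the mean over $\Omega_i$ or a median on $D_i$. It may also be the mean over $\Gamma\sIn\cap\Sigma_i$ for an inlet index, or over $\Gamma\sWall\cap\Sigma_i$ for a wall index. With $\bar w$ omitted, the inequality holds with $C\|w\|_i^*$ on the right.

\begin{Lemma}\label{lem:cover}
We have $N\le C(\eta)(1+\|\beta\|_{L^4})^d$. If $\eta$ is sufficiently small, then for all $z\in H^1(\Omega)$ and all $i$,
\begin{equation}\label{eq:cacc}
 [z]_i^2\le\frac2\nu\,r_i^{2-d}\min\{c_0(z,\chi_i^2z),\,c_0(\chi_i^2z,z)\}+Cr_i^{-d}\|z\|_{L^2(D_i)}^2 .
\end{equation}
\end{Lemma}
\begin{proof}
If $R(x)<\eta$, equality holds in the definition of $R(x)$. Hence $\eta/R(x)\le1+C(\mathcal{M}(\beta^4)(x))^{1/4}$, where $\mathcal{M}$ is the Hardy--Littlewood maximal operator. Its weak $(1,1)$ bound implies Kolmogorov's inequality $\int_\Omega(\mathcal{M}f)^{q}\dx\le C_q|\Omega|^{1-q}\|f\|_{L^1}^{q}$ for $0<q<1$. Taking $q=d/4$ and using the disjoint balls, we get
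\[
 N\le C\int_\Omega r^{-d}\dx\le C(\eta)(1+\|\beta\|_{L^4})^d .
\]

For \eqref{eq:cacc}, abbreviate $I_1=\|\chi_i\nabla z\|_{L^2}$ and $I_2=r_i^{-1}\|z\|_{L^2(D_i)}$. In both forms the diffusion term is at least $\nu I_1^2-CI_1I_2$. We have $\|\chi_iz\|_{L^4}\le Cr_i^{1-d/4}(I_1+I_2)$ and $r_i^{1-d/4}\|\beta\|_{L^4(D_i)}\le\eta$. The convection term is therefore at most $C\eta(I_1+I_2)^2$ in modulus, and Young's inequality concludes the proof.
\end{proof}

\subsection{Weighted Estimates}
By Lemma~\ref{lem:wp}(3) there is a unique $m\in H^1(\Omega)$ with
\begin{equation}\label{eq:weight}
 c_0(w,m)+\frac12\int_{\Gamma\sWall}\gamma wm\ds+\int_{\Gamma\sIn}\frac{wm}{r}\ds=\int_{\Gamma\sWall}w\ds\qquad\text{for all }w\in H^1(\Omega),
\end{equation}
and $m\ge0$, $m\ne0$. This weight may vary enormously over $\Omega$, but it is under control on each ball of the covering.

\begin{Lemma}\label{lem:weight}
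We have $m>0$ a.e.\ and $\log m\in H^1(\Omega)$. Let $\log m_i$ be the mean of $\log m$ over $\Omega_i$, and put $g_i=m_ir_i^{d-2}$. Then:
\begin{enumerate}
\item $[\log m]_i^*\le C$, and $g_i/C\le g_j\le Cg_i$ for $j\sim i$;
\item $h_i\le Cm_i$, and $\sum_ig_ih_i+\sum_{i\ \mathrm{inlet}}g_i\le C$;
\item $\|m\|_i\le Cm_i$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Take a cutoff $0\le\chi\le1$ that equals $1$ on $\ball(x_i,7\sigma^2r_i)$, vanishes outside $\ball(x_i,14\sigma^2r_i)$, and satisfies $|\nabla\chi|\le1/r_i$. On its support, $r$ is comparable to $r_i$ and $\int\beta^2\dx\le Cr_i^{d-2}$. For $t>0$ put $\ell_t=\log(m+t)$ and test \eqref{eq:weight} with $\chi^2/(m+t)$. Since $m/(m+t)\le1$, we obtain
\[
 \nu\int_\Omega\chi^2|\nabla\ell_t|^2\dx+\int_{\Gamma\sWall}\frac{\chi^2}{m+t}\ds
 \le C\int_\Omega(|\nabla\chi|+\beta\chi)\chi|\nabla\ell_t|+\beta\chi|\nabla\chi|\dx+\frac C{r_i}\int_\Gamma\chi^2\ds .
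\]
By Young's inequality, the left-hand side is at most $Cr_i^{d-2}$. Thus $\nabla\ell_t$ stays bounded in $L^2(\Omega)$ as $t\searrow0$. Since $m\ne0$, the functions $\ell_t$ stay bounded on a set of positive measure. As $\Omega$ is connected, the Poincar\'e inequality shows that $m>0$ a.e.\ and $\log m\in H^1(\Omega)$. Dominated convergence gives $\ell_t\to\log m$ in $H^1(\Omega)$, so the trace of $\log m$ is the logarithm of the trace of $m$. In the limit,
\begin{equation}\label{eq:log}
 \int_\Omega\chi^2|\nabla\log m|^2\dx+\int_{\Gamma\sWall}\frac{\chi^2}m\ds\le Cr_i^{d-2}.
\end{equation}
For $j\sim i$, both $\Omega_i$ and $\Omega_j$ lie in $\ball(x_i,7\sigma r_i)$. Hence \eqref{eq:log} and the local Poincar\'e inequality give $[\log m]_i^*+|\log m_i-\log m_j|\le C$.

(2) Let $E=\Gamma\sWall\cap\Sigma_i$ for a wall index, or $E=\Gamma\sIn\cap\Sigma_i$ for an inlet index. By \eqref{eq:poincare}, the mean of $\log m$ over $E$ differs from $\log m_i$ by at most $C$. Jensen's inequality gives
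\[
 r_i^{d-1}m_i^{\pm1}\le C\int_Em^{\pm1}\ds .
\]
With the minus sign, \eqref{eq:log} yields $h_i\le Cm_i$. With the plus sign, bounded overlap shows that the two sums in (2) are at most $C\int_{\Gamma\sWall}m\ds+C\int_{\Gamma\sIn}m/r\ds$. This is bounded by $C$, as we see by taking $w=1$ in \eqref{eq:weight}.

(3) Let $K=\max_i\|m\|_i/m_i<\infty$, so that $\|m\|_i^*\le CKm_i$ by (1). Testing \eqref{eq:weight} with $\chi_i^2m$ gives
\[
 r_i^{2-d}c_0(\chi_i^2m,m)\le Ch_i\|m\|_i^*\le CKm_i^2 .
\]
For $t\ge1$, part (1), \eqref{eq:poincare}, and Chebyshev's inequality imply
\begin{equation}\label{eq:cheb}
 \big|D_i\cap\{|\log(m/m_i)|>t\}\big|\le Cr_i^d\,t^{-2}.
\end{equation}
By H\"older's inequality and the $L^4$ bound in \eqref{eq:poincare}, it follows that $r_i^{-d}\|m\|_{L^2(D_i)}^2\le C(e^{2t}+K^2/t)m_i^2$. Now \eqref{eq:cacc} gives $K^2\le C(K+e^{2t}+K^2/t)$. A sufficiently large fixed $t$ yields $K\le C$.
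\end{proof}

We measure the flux of $w\in H^1(\Omega)$ through the $i$-th ball by $F_i(w)$ and define a norm by
\[
 F_i(w)=g_i\big([w]_i+h_i|w|_i\big),\qquad\|w\|_X=\max_iF_i(w)+\|w\|_{L^1(\Gamma\sWall)} .
\]
The next lemma is the core of the argument. It bounds the flux through every single ball by the total weighted source.

\begin{Lemma}\label{lem:flux}
The parameter $\eta$ can be fixed, depending only on $\Omega$, the partition of $\Gamma$, and $\nu$, so that the following holds. If $f\in L^2(\Omega)$ and $w\in W$ satisfies $c(w,\varphi)=\int_\Omega f\varphi\dx$ for all $\varphi\in W$, then
\[
 \|w\|_X\le CM,\qquad\text{where }M=\sum_ig_ir_i^2|f|_i .
\]
\end{Lemma}
\begin{proof}
We may assume $M>0$. Lemma~\ref{lem:weight}(3) gives $\int_\Omega|f|m\dx\le CM$.

\smallskip\noindent\emph{Energy between two levels.}
For a bounded interval $I$, let $\psi(t)=\int_0^t\mathbf{1}_I$ and $\Psi(t)=\int_0^t\psi$. Then $|\psi|\le|I|$ and $0\le\Psi(t)\le t\psi(t)$. Test the equation with $\psi(w)\min(m,l)\in W$ and let $l\to\infty$. Monotone convergence in the first term below, and $\min(m,l)\to m$ in $H^1(\Omega)$ in the others, give
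\[
 \int_{\{w\in I\}}m\,a\nabla w\cdot\nabla w\dx+c_0(\Psi(w),m)+\int_{\Gamma\sWall}\gamma w\psi(w)m\ds=\int_\Omega f\psi(w)m\dx .
\]
Since $\Psi(w)\in W$, equation \eqref{eq:weight} shows that $c_0(\Psi(w),m)=\int_{\Gamma\sWall}(1-\gamma m/2)\Psi(w)\ds$. Hence
\begin{equation}\label{eq:levels}
 \int_{\{w\in I\}}m|\nabla w|^2\dx+\int_{\Gamma\sWall}(1+m)\Psi(w)\ds\le CM|I| .
\end{equation}
Taking $I=(-\tau,\tau)$, dividing by $\tau$, and letting $\tau\searrow0$, we also find
\begin{equation}\label{eq:wall}
 \int_{\Gamma\sWall}(1+m)|w|\ds\le CM .
\end{equation}
It remains to estimate the finite number $K=\max_iF_i(w)$. By Lemma~\ref{lem:weight}(1) we have $g_i[w]_i^*\le CK$.

\smallskip\noindent\emph{Oscillation on one ball.}
Fix $i$. Let $\bar w=0$ if $i$ is an inlet index, and let $\bar w$ be a median of $w$ on $D_i$ otherwise. Put $z=w-\bar w$. For $t\ge1$, set $\tau=t^2e^{2t}M/g_i$ and
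\[
 \zeta_\pm=\min\Big\{1,\Big(2+\frac1t\log\frac m{m_i}\Big)^+\Big\}\,\min\Big\{1,\frac{(\pm z)^+}\tau\Big\}\in H^1(\Omega).
\]
The first factor vanishes where $m\le e^{-2t}m_i$, and the gradient of the second vanishes where $|z|\ge\tau$. Lemma~\ref{lem:weight}(1) and \eqref{eq:levels} with $I=(\bar w-\tau,\bar w+\tau)$ therefore give
\[
 ([\zeta_\pm]_i^*)^2\le\frac C{t^2}+\frac{Cr_i^{2-d}e^{2t}}{m_i\tau^2}\,M\tau\le\frac C{t^2}.
\]
The functions $\zeta_\pm$ vanish on $\Gamma\sIn$ in the inlet case, and on at least half of $D_i$ otherwise. So \eqref{eq:poincare} yields $\|\zeta_\pm\|_{L^2(D_i)}^2\le Cr_i^dt^{-2}$. Where $|z|>\tau$, either one of $\zeta_\pm$ equals $1$, or $m<e^{-t}m_i$. Together with \eqref{eq:cheb}, this shows that $|D_i\cap\{|z|>\tau\}|\le Cr_i^dt^{-2}$. H\"older's inequality and \eqref{eq:poincare} now give
\begin{equation}\label{eq:osc}
 g_ir_i^{-d/2}\|z\|_{L^2(D_i)}\le Cg_i\tau+Ct^{-1/2}g_i[w]_i^*\le Ct^2e^{2t}M+Ct^{-1/2}K .
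\end{equation}

\smallskip\noindent\emph{The Robin term.}
Let $i$ be a wall index. By \eqref{eq:poincare} and Chebyshev's inequality, the bounds $m\ge m_i/C$ and $|z|\le C[w]_i^*$ hold simultaneously on at least half of $\Gamma\sWall\cap\Sigma_i$. Integrate $|\bar w|\le|w|+|z|$ over this set, multiply by $m_i$, and use \eqref{eq:wall} and $r_i\le\eta$. This gives the first of the estimates
\begin{equation}\label{eq:robin}
 g_ih_i|\bar w|\le CM+C\eta K,\qquad g_ih_i|w|_i\le CM+C\eta K .
\end{equation}
The second follows from $|w|_i\le C|\bar w|+C[w]_i^*$. Both are trivial if $i$ is not a wall index.

\smallskip\noindent\emph{Absorption.}
The choice of $\bar w$ ensures that $\chi_i^2z\in W$. Testing with it, dropping the nonnegative term $\int_{\Gamma\sWall}\gamma\chi_i^2z^2\ds$, and using \eqref{eq:poincare}, we get
\[
 r_i^{2-d}c_0(z,\chi_i^2z)\le C\big(r_i^2|f|_i^*+h_i|\bar w|\big)[w]_i^*\le Cg_i^{-2}(M+\eta K)K .
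\]
Insert this and \eqref{eq:osc} into \eqref{eq:cacc}, include the second estimate of \eqref{eq:robin}, and maximize over $i$. The result is
\[
 K^2\le C(\eta+1/t)K^2+CMK+Ct^4e^{4t}M^2 .
\]
The constant is independent of $\eta$ and $t$. Fixing $\eta$ small and $t$ large gives $K\le CM$.
\end{proof}

From now on $\eta$ is fixed. For $f\in W^*$, let $f_i$ be the least constant such that $|f(\chi_i^2z)|\le f_ir_i^{d-2}\|z\|_i^*$ for all real $z\in W$, and put
\[
 \|f\|_Y=\sum_ig_if_i .
\]
For wall indices we have $r_i^{d-1}\le Cg_i$ by Lemma~\ref{lem:weight}(2). The local trace inequality thus gives
\begin{equation}\label{eq:XbyL1}
 \|w\|_X+\sum_iF_i(w)\le C\sum_ig_i\|w\|_i\qquad\text{for }w\in H^1(\Omega).
\end{equation}

\begin{Lemma}\label{lem:XY}
The following estimates hold for real or complex $w$.
\begin{enumerate}
\item For $w\in W$ we have $\|w\|_X\le C\|c(w,\cdot)\|_Y$.
\item Let $c'$ be the form of a complex triple with $|a'|\le\varepsilon$, $|b'|\le\varepsilon\beta$, and $|\gamma'|\le\varepsilon$. For $w\in H^1(\Omega)$,
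\[
 \|c'(w,\cdot)\|_Y\le C\varepsilon\sum_iF_i(w)\le C\varepsilon N\|w\|_X .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Since $c$ is real, we may assume that $w$ is real. Put $f=c(w,\cdot)$. For $\Lambda\ge1$, Lemma~\ref{lem:wp} provides $w_1\in W$ with
\[
 c(w_1,\varphi)+\Lambda\int_\Omega r^{-2}w_1\varphi\dx=f(\varphi)\qquad\text{for all }\varphi\in W .
\]
Testing with $\chi_i^2w_1$ and using \eqref{eq:cacc} gives
\[
 [w_1]_i^2+\Lambda|w_1|_i^2\le C(|w_1|_i^*)^2+Cf_i\|w_1\|_i^* .
\]
For $y_i=g_i([w_1]_i+\Lambda^{1/2}|w_1|_i)$, Lemma~\ref{lem:weight}(1) and Young's inequality imply
\[
 y_i\le C\Lambda^{-1/2}y_i^*+C(g_if_iy_i^*)^{1/2}\le C\Lambda^{-1/2}y_i^*+C\Lambda^{1/2}g_if_i .
\]
Since $\sum_iy_i^*\le C\sum_iy_i$, a large fixed $\Lambda$ gives $\sum_ig_i\|w_1\|_i\le C\|f\|_Y$. By \eqref{eq:XbyL1}, this bounds $\|w_1\|_X$. The remainder $w-w_1$ solves the equation of Lemma~\ref{lem:flux} with source $\Lambda r^{-2}w_1$. For this source $M\le C\sum_ig_i|w_1|_i\le C\|f\|_Y$, which proves (1).

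(2) H\"older's inequality, \eqref{eq:poincare}, and $r_i^{1-d/4}\|\beta\|_{L^4(D_i)}\le1$ give
\[
 |c'(w,\chi_i^2z)|\le C\varepsilon r_i^{d-2}\big([w]_i^*+h_i|w|_i\big)\|z\|_i^* .
\]
The claim follows from the definition of the $Y$-norm and Lemma~\ref{lem:weight}(1).
\end{proof}

\subsection{Stability with Respect to the Coefficients}
We can now state a perturbation result in which the covering and the weight no longer appear.

\begin{Theorem}\label{thm:stab}
Let $d\in\{2,3\}$ and let Assumption~\ref{ass:thick} hold. There is $C_*$, depending only on $\Omega$, the partition of $\Gamma$, and $\nu$, with the following property. Let $P\ge1$, let $(a,b,\gamma)$ be admissible with $\|b\|_{L^4}\le P$, and let $\tilde c$ be the form of a complex triple with
\[
 \max\big\{\|\tilde a-a\|_{L^\infty},\ P^{-1}\|\tilde b-b\|_{L^4},\ \|\tilde\gamma-\gamma\|_{L^\infty}\big\}\le\varepsilon:=\frac1{C_*P^d}.
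\]
Then $w\mapsto\tilde c(w,\cdot)$ is an isomorphism from $W$ to $W^*$. If $T\sIn\in W^{1,\infty}(\Omega)$ and $\vartheta\in L^\infty(\Gamma\sWall)$, the solution $\tilde T\in T\sIn+W$ of $\tilde c(\tilde T,\varphi)=\int_{\Gamma\sWall}\tilde\gamma\vartheta\varphi\ds$, $\varphi\in W$, satisfies
\begin{equation}\label{eq:stab}
 \|\tilde T\|_{L^1(\Gamma\sWall)}\le C_*\big(\|T\sIn\|_{W^{1,\infty}}+\|\vartheta\|_{L^\infty}\big).
\end{equation}
\end{Theorem}
\begin{proof}
We adapt the covering to both drifts by choosing $\beta=|b|+|\tilde b-b|/\varepsilon$. Then $\|\beta\|_{L^4}\le2P$, and $N\le CP^d$ by Lemma~\ref{lem:cover}. For $w\in W$, Lemma~\ref{lem:XY} gives
\[
 \|w\|_X\le C\|\tilde c(w,\cdot)\|_Y+C\varepsilon P^d\|w\|_X .
\]
If $C_*$ is large, the last term can be absorbed. The operator is then injective, and it is an isomorphism by Lemma~\ref{lem:wp}(2).

To prove \eqref{eq:stab}, use the lifting $T_0=T\sIn\max_{i\ \mathrm{inlet}}\chi_i\in T\sIn+W$. On $\Omega_j$, only inlet indices $i$ with $j\sim i$ contribute to it. Lemma~\ref{lem:weight} therefore gives
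\[
 \sum_jg_j\|T_0\|_j\le C\|T\sIn\|_{W^{1,\infty}}\sum_{i\ \mathrm{inlet}}g_i\le C\|T\sIn\|_{W^{1,\infty}} .
\]
We may assume $\varepsilon\le1$, so that $|\tilde b|\le\beta$ and $|\tilde a|,|\tilde\gamma|\le C$. By \eqref{eq:XbyL1} and the first inequality of Lemma~\ref{lem:XY}(2),
\[
 \|T_0\|_X+\|\tilde c(T_0,\cdot)\|_Y\le C\|T\sIn\|_{W^{1,\infty}} .
\]
The functional $f(\varphi)=\int_{\Gamma\sWall}\tilde\gamma\vartheta\varphi\ds$ has $f_i\le Ch_i\|\vartheta\|_{L^\infty}$. Hence $\|f\|_Y\le C\|\vartheta\|_{L^\infty}$ by Lemma~\ref{lem:weight}(2). The absorbed estimate, applied to $w=\tilde T-T_0$, completes the proof.
\end{proof}

\section{Shape Differentiability of the Problem}\label{sec:diff}

Throughout this section $\delta$ is the radius from Lemma~\ref{lem:stokes}, which does not depend on the inflow. We first establish differentiability and then bound the derivatives.

\subsection{Adjoint System and Shape Derivatives}
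Define the shape Lagrangian
\begin{align*}
 \mathcal{G}(\theta,U,Z)={}&\lambda_1\Big(\int_{\Gamma\sWall}\alpha\,\omega(\theta)(T\sWall\circ\Phi_\theta-T)\ds-Q\sDes\Big)^2\\
 &+\lambda_2\int_{\Omega\sSub}|u-u\sDes\circ\Phi_\theta|^2\,\xi(\theta)\dx+\lambda_3\int_\Gamma\omega(\theta)\ds+e(\theta,U,Z).
\end{align*}
From now on $U=(u,p,T)$ is the state at $\theta=0$, and $\bar\lambda=2\lambda_1(Q-Q\sDes)$. The condition that $\partial_U\mathcal{G}(0,U,Z)$ vanishes on $\cU$ is the adjoint system for $Z=(v,q,S)\in\cU$:
\begin{equation}\label{eq:adjoint}
\left\{\quad
\begin{aligned}
 &\int_\Omega\kappa\nabla\hat T\cdot\nabla S+\rho C_p(u\cdot\nabla\hat T)S\dx+\int_{\Gamma\sWall}\alpha\hat TS\ds=\bar\lambda\int_{\Gamma\sWall}\alpha\hat T\ds,\\
 &\int_\Omega\mu D\hat u:Dv-\hat p\Div v-q\Div\hat u+\rho C_p(\hat u\cdot\nabla T)S\dx=-2\lambda_2\int_{\Omega\sSub}(u-u\sDes)\cdot\hat u\dx
\end{aligned}\right.
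\end{equation}
for all $(\hat u,\hat p,\hat T)\in\cU$. Lemma~\ref{lem:wp}(3) determines $S$ uniquely, and the Stokes isomorphism then determines $(v,q)$.

\begin{Theorem}\label{thm:diff}
Let $2\le d\le4$ and $k\ge1$. Suppose that $u\sDes\in H^k_{\mathrm{loc}}(\R^d)^d$ and that $T\sWall$ belongs to $H^{k+1}_{\mathrm{loc}}(\R^d)$ or to $C^k(\R^d)$. For every inflow $u\sIn$, the state system \eqref{eq:state} is uniquely solvable for real $\|\theta\|<\delta$, and both $\theta\mapsto U^\theta$ and $\cJ$ are of class $C^k$ on this ball. For $\cV\in\Theta$,
\begin{equation}\label{eq:first}
\begin{aligned}
 D\cJ(0)[\cV]={}&\int_{\Gamma\sWall}\alpha(\bar\lambda-S)\big((T\sWall-T)\Div_\Gamma\cV+\nabla T\sWall\cdot\cV\big)\ds+\lambda_3\int_\Gamma\Div_\Gamma\cV\ds\\
 &+\lambda_2\int_{\Omega\sSub}|u-u\sDes|^2\Div\cV-2(u-u\sDes)\cdot(Du\sDes\,\cV)\dx\\
 &+\int_\Omega\mu(Du\,A'):Dv-(p\,Dv+q\,Du):B'\dx\\
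 &+\int_\Omega\kappa A'\nabla T\cdot\nabla S+\rho C_p\,u\cdot(B'\nabla T)\,S\dx,
\end{aligned}
\end{equation}
where $A'$, $B'$ are given in Lemma~\ref{lem:coeff} and $Z=(v,q,S)$ solves \eqref{eq:adjoint}. If $k\ge2$, the shape Hessian is
\begin{equation}\label{eq:second}
 D^2\cJ(0)[\cV,\cV]=\frac{\mathrm{d}^2}{\mathrm{d}t^2}\,\mathcal{G}(t\cV,U+t\dot U,Z)\Big|_{t=0},
\end{equation}
where $\dot U\in\cU$ is the unique solution of $\partial_Ue(0,U,\cdot)[\dot U]=-\partial_\theta e(0,U,\cdot)[\cV]$ in $\cU^*$.
\end{Theorem}
\begin{proof}
Replace $T\sWall\circ\Phi_\theta$ in \eqref{eq:state} by an independent datum $\vartheta\in L^2(\Gamma\sWall)$. By Lemma~\ref{lem:stokes}, the temperature operator with coefficients \eqref{eq:abg} is holomorphic in $\theta$. By Lemma~\ref{lem:wp}(3), it is invertible for real $\|\theta\|<\delta$. Operator inversion is analytic, so the solution $T(\theta,\vartheta)\in H^1(\Omega)$ is analytic in $(\theta,\vartheta)$. Lemma~\ref{lem:comp} shows that $T^\theta=T(\theta,T\sWall\circ\Phi_\theta)$, $\mathcal{G}$, and $\cJ$ are of class $C^k$.

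Now differentiate $\cJ(t\cV)=\mathcal{G}(t\cV,U^{t\cV},Z)$ with $Z$ fixed. Since $\partial_U\mathcal{G}(0,U,Z)$ vanishes on $\cU$, the first derivative is $\partial_\theta\mathcal{G}(0,U,Z)[\cV]$. This equals \eqref{eq:first} by Lemmas~\ref{lem:coeff} and~\ref{lem:comp}. For the same reason, the second derivative of $U^{t\cV}$ drops out of the second derivative of $\cJ(t\cV)$, which gives \eqref{eq:second}. The equation for $\dot U$ follows by differentiating \eqref{eq:state}. It is triangular with invertible diagonal blocks.
\end{proof}

By \eqref{eq:euler}, the case $k=1$ contains \cite[Theorem~5.7]{blp} without its smallness assumption. The right-hand side of \eqref{eq:second} is evaluated by the product rule from Lemmas~\ref{lem:coeff} and~\ref{lem:comp}.

\subsection{Polynomial Bounds in the P\'eclet Number}
We now prove the main result.

\begin{Theorem}\label{thm:main}
Let $d\in\{2,3\}$, let Assumption~\ref{ass:thick} hold, and let $T\sIn\in W^{1,\infty}(\Omega)$. The following statements hold for every inflow $u\sIn$ and every real $\|\theta_0\|<\delta$, with constants independent of $u\sIn$ and $\theta_0$.
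\begin{enumerate}
\item If $k\ge1$, $T\sWall\in C^k(\R^d)$, and $u\sDes\in H^k_{\mathrm{loc}}(\R^d)^d$, then
\[
 |D^k\cJ(\theta_0)[\cV_1,\dots,\cV_k]|\le C_k\,\Pe^{kd}\,\|\cV_1\|\cdots\|\cV_k\|\qquad\text{for all }\cV_1,\dots,\cV_k\in\Theta .
\]
\item If $T\sWall$ and $u\sDes$ are real analytic, then $\cJ$ extends holomorphically to the complex ball $\|\theta-\theta_0\|<(C\,\Pe^d)^{-1}$, and
\[
 \|D^k\cJ(\theta_0)\|\le k!\,(C\,\Pe^d)^k\qquad\text{for all }k\ge1 .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:stokes}, the drift in \eqref{eq:abg} satisfies $\|b\|_{L^4}\le P:=C_0\Pe$ on the complex ball $\|\theta\|<3\delta$, for some $C_0\ge1$. By Cauchy's estimates, $a$, $b/P$, and $\gamma$ are Lipschitz in $\theta$ on $\|\theta\|<2\delta$, uniformly in $u\sIn$. We can therefore apply Theorem~\ref{thm:stab} to the real triple at $\theta_0$ and the complex triple at $\theta$ whenever
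\[
 \|\theta-\theta_0\|<\varepsilon_0:=(C\,\Pe^d)^{-1},
\]
with $C$ sufficiently large. On this ball the temperature operator is holomorphic and invertible. Hence
\[
 \mathcal{Q}(\theta,\vartheta)=\int_{\Gamma\sWall}\alpha\,\omega(\theta)\big(\vartheta-T(\theta,\vartheta)\big)\ds
\]
is holomorphic for $\|\theta-\theta_0\|<\varepsilon_0$ and $\vartheta\in L^\infty(\Gamma\sWall)$. Estimate \eqref{eq:stab} gives $|\mathcal{Q}(\theta,\vartheta)|\le C(1+\|\vartheta\|_{L^\infty})$.

Thus $(\mathcal{Q}-Q\sDes)^2$ is holomorphic and bounded by $C$ on the ball of radius $\varepsilon_0$ about $(\theta_0,T\sWall\circ\Phi_{\theta_0})$. By Cauchy's estimates, its $j$-th derivative at the center has multilinear norm at most $C(j/\varepsilon_0)^j$. The chain rule and Lemma~\ref{lem:comp}(1) bound the $k$-th derivative of the first term of $\cJ$ by $C_k\Pe^{kd}$. By Lemmas~\ref{lem:comp} and~\ref{lem:stokes}, the $k$-th derivatives of the velocity and perimeter terms are at most $C_k\Pe^2$. Since $kd\ge2$, this proves (1).

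For analytic data, the compositions with $\Phi_\theta$ are holomorphic and bounded on a ball about $\theta_0$ whose radius is independent of $u\sIn$ and $\theta_0$. After enlarging the constant in $\varepsilon_0$, the first term of $\cJ$ is therefore holomorphic and bounded by $C$ for $\|\theta-\theta_0\|<\varepsilon_0$. The other two terms are holomorphic and bounded by $C\,\Pe^2$ on a ball of fixed radius. Cauchy's estimates and $k^k\le e^kk!$ give (2).
\end{proof}

\begin{Remark*}
For $d=2,3$ and under Assumption~\ref{ass:thick}, the growth remains polynomial for the rougher data of Theorem~\ref{thm:diff}. Indeed, the radii in the proof of Theorem~\ref{thm:stab} satisfy $r_i\ge P^{-4/(4-d)}/C$. Using $\|T\sIn\|_{H^1}$ and $\|\vartheta\|_{L^2}$ in the bounds for $\|T_0\|_j$ and $f_i$ costs at most a factor $C\max_ir_i^{-d/2}\le CP^{2d/(4-d)}$. The proof above then gives $\|D^k\cJ(\theta_0)\|\le C_k\Pe^{kd+4d/(4-d)}$.

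For $d=2$ and $k=1$, the exponent in Theorem~\ref{thm:main}(1) is attained, for a simple reason. In the example of Proposition~\ref{prop:exp}, take $\lambda_2>0$, $u\sDes=0$, a disc $\Omega\sSub$ with closure in $\Omega$, and $\cV\in C_0^\infty(\Omega;\R^2)$ pointing out of this disc on its boundary. Only $\Omega\sSub$ moves, so $D\cJ(0)[\cV]=\lambda_2P^2\int_{\partial\Omega\sSub}|u_1|^2\,\cV\cdot n\ds$. We do not claim that the exponent is optimal in the other cases, or for the thermal term alone.
\end{Remark*}

\section{Conclusion and Outlook}

The shape derivative computed in \cite{blp} is valid for every inflow. It is a Fr\'echet derivative with respect to Lipschitz deformations, and higher derivatives exist for correspondingly regular data. In two and three dimensions, and under Assumption~\ref{ass:thick}, these derivatives grow at most polynomially in the P\'eclet number, although backflow can make the adjoint state exponentially large. In particular, for $k=2$ the shape gradient is Lipschitz continuous with constant $O(\Pe^{2d})$ on a neighborhood that does not depend on the inflow.

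The optimal exponent for the thermal term remains open. Theorem~\ref{thm:stab} uses only an $L^4$ bound on the drift, so incompressibility and the interior regularity of Stokes flows may allow a smaller one. Our count of the balls also leaves out the critical dimension $d=4$, where we have proved only the qualitative Theorem~\ref{thm:diff}.

\end{document}
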